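# A converse to the Mapping Theorem for point processes on convex shapes

Claude

*Autonomous unpublished manuscript*

## Abstract

A point pattern on a surface without symmetries can be analysed by mapping it to a sphere, provided the mapped process has rotationally invariant correlations. For a Poisson process every mapping achieves this. We determine when two mappings can achieve it for any other process. The mappings may be arbitrary measurable bijections for which the mapped intensities are bounded away from zero and infinity. If a non-constant normalised product density is invariant under both, then up to antipodal signs the mappings differ by a conformal or projective transformation, and by an isometry if the density has order two or three. No continuity is assumed of the mappings or of the density. Hence the inhomogeneous $K$-function is the same for all such mappings that make the pair correlation function invariant. For exact isotropy no densities or moments are needed: an isotropic process without antipodal pairs that stays isotropic under one measurable bijection, other than an isometry up to signs, is mixed binomial. We show that the conformal and projective exceptions both occur on ellipsoids.

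## 1 Introduction

Functional summary statistics rely on symmetry. Translations supply it in Euclidean space and rotations supply it on a sphere [6, 7]. In both settings it is enough that the correlations are invariant after reweighting by the intensity [4, 5]. A bacterial membrane, like most convex surfaces, has no transitive group of isometries. Ward, Cohen and Adams [1] therefore proposed mapping the pattern to a sphere. By the Mapping Theorem [8] a Poisson process remains Poisson, so their test of complete spatial randomness (CSR) is valid whichever mapping is chosen. They use radial projection for a cube and a rescaling of the axes for an ellipsoid.

For other processes, invariance after mapping is an assumption, as in the treatment of marked patterns in [2]. Cuevas-Pacheco et al. [3] ask when $K$-functions on surfaces estimate meaningful characteristics of non-Poisson processes. For the mapping approach this raises two questions. Which processes share the Poisson process's indifference to the choice of mapping? And can two mappings, each making the process invariant, assign it different summary statistics?

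We answer both questions for measurable mappings under which the intensity is bounded away from zero and infinity. Each order of correlation is either constant or determines the mapping up to antipodal signs and a conformal or projective transformation. In either case its value on the sphere does not depend on the mapping. For exactly isotropic processes without antipodal pairs, we prove a corresponding result with no densities at all.

It is classical that a finite simple point process invariant under *all* measure-preserving maps is mixed binomial [9, Chapter 1]. Our second theorem obtains this from the isometries and a single further map. Hahn and Jensen [10] compare reweighted and transformed notions of stationarity in Euclidean space. Perrin and Meiring [11] identify the deformation of an isotropic covariance under smoothness or monotonicity assumptions. The conformal and projective groups appear in the work of Kwakkel and Tal [12] on groups of homeomorphisms of $\mathbb S^2$ containing the rotations, and Lakatos and Tal [13] show that groups of diffeomorphisms properly extending the conformal group are 4-transitive. Transitivity does not settle our problem, because both the map and the invariant function are only measurable, and they are related only almost everywhere. The main step is to show that this relation forces the map to be bi-Lipschitz, up to signs.

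Section 2 gives notation and states the problem. Section 3 treats intensity reweighted isotropy and Section 4 treats exact isotropy. Section 5 gives examples, and Section 6 concludes. The main proofs are in Appendices A to D.

## 2 Preliminaries

### 2.1 Notation

Let $d\ge2$. Write $\mathbb S\subset\mathbb R^{d+1}$ for the unit sphere, $\lambda$ for its uniform probability measure and $\theta(x,y)$ for the great circle distance. Let $\mathcal O$ be the orthogonal group, with Haar probability measure $dk$. Maps of $\mathbb S$ act on $\mathbb S^n$ coordinatewise. A function $h$ on $\mathbb S^n$ is *invariant* if $h\circ k=h$ almost everywhere for each $k\in\mathcal O$.

A *conformal* map is a Möbius transformation of $\mathbb S$, of either orientation. A *projective* map has the form $x\mapsto Ax/\|Ax\|$ with $A$ invertible. We write $T=\pm g$ if $T(x)\in\{g(x),-g(x)\}$ for almost every $x$, so the sign may depend on $x$.

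Let $\mathbb D$ be the boundary of a convex body in $\mathbb R^{d+1}$, the case $d=2$ being that of [1]. Convexity is used only in Section 5. Let $X$ be a finite simple point process on $\mathbb D$ with $N$ events and intensity measure $\mu$. If its $n$th factorial moment measure is finite and absolutely continuous with respect to $\mu^{\otimes n}$, we denote the density by $h_n$. In terms of product densities,
$$h_n(x_1,\dots,x_n)=\frac{\rho^{(n)}(x_1,\dots,x_n)}{\rho(x_1)\cdots\rho(x_n)},$$
so $h_2$ is the pair correlation function. The process is *mixed binomial* if, given $N$, its events are independent with a common law that does not depend on $N$.

A *mapping* is a Borel bijection $f:\mathbb D\to\mathbb S$. It is *admissible* if $f(X)$ has an intensity function bounded away from $0$ and $\infty$. The normalised product densities of $f(X)$ are $h_n^f=h_n\circ f^{-1}$.

**Definition 1.** $X$ is *$n$-isotropic under $f$* if $h_n$ exists and $h^f_n$ is invariant.

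For $n=2$ this is the property called SOIRWI in [1]. The inhomogeneous $K$-function $K^f(r)$ is then the integral of $h_2^f(o,\cdot)$ over the cap of radius $r$ about a point $o$. Being $n$-isotropic for every $n$ is the property called IRWMI in [1], since the $h_n$ and the correlation functions $\xi_n$ are polynomials in each other.

### 2.2 Statement of the problem

> Let $f_1,f_2$ be mappings, with transition map $T=f_2\circ f_1^{-1}$. For which $T$ and $X$ are $f_1(X)$ and $f_2(X)$ both isotropic, either exactly or after intensity reweighting?

## 3 Intensity reweighted isotropy under two mappings

**Theorem 1.** *Let $n\ge2$ and let $X$ be $n$-isotropic under two admissible mappings $f_1,f_2$. Suppose that $h_n$ is not almost everywhere constant. Then $T=\pm g$ for a conformal or projective map $g$, and $h_n^{f_1}=h_n^{f_2}$ almost everywhere. Moreover:*

1. *$g$ can be chosen equal to $T$ almost everywhere, unless $h_n^{f_1}$ is even in each variable.*
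2. *If $g$ is not an isometry, then $h_n^{f_1}$ is preserved by the whole conformal group or by the whole projective group.*
3. *If $n\le3$, then $g$ is an isometry.*

*Proof.* See Appendix C. ∎

**Corollary 1.** *If $X$ is SOIRWI under two admissible mappings, then $K^{f_1}=K^{f_2}$. Unless $h_2$ is constant, $T=\pm k$ for some $k\in\mathcal O$.*

*Proof.* If $h_2$ is constant the equality is clear. Otherwise apply Theorem 1 with $n=2$. ∎

**Corollary 2 (converse to the Mapping Theorem).** *Let $X$ be IRWMI under two admissible mappings, with $\mathbb E e^{tN}<\infty$ for some $t>0$. If $T$ is not of the form $\pm g$ with $g$ conformal or projective, then $X$ is mixed binomial. If in addition $N$ is Poisson distributed, then $X$ is a Poisson process.*

*Proof.* Every $h_n$ is constant by Theorem 1. So $X$ has the factorial moment measures of the mixed binomial process with the same $\mu$ and the same law of $N$. The exponential moment ensures that these measures determine the law. ∎

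The regularity in Theorem 1 comes from a statement about isotropic covariances. Let $\mathcal H_l$ be the space of spherical harmonics of degree $l$, and let $p_l(\theta)$ be its zonal function, with $p_l(0)=1$. For a finite signed measure $\sigma$ and a summable non-negative sequence $a=(a_l)$, put
$$e_l(\sigma)=\iint p_l(\theta(x,y))\,\sigma(dx)\,\sigma(dy),\qquad \|\sigma\|_a^2=\sum_{l\ge0}a_l\,e_l(\sigma).$$
By the addition formula, $e_l(\sigma)$ is the mean of $(\int Y\,d\sigma)^2$ over an orthonormal basis of $\mathcal H_l$. So $e_l^{1/2}$ is a seminorm.

**Proposition 1.** *Let $a,a'$ be such sequences, with $a_l>0$ for some $l\ge1$. Let $g$ be a homeomorphism of $\mathbb S$ such that, for some $\kappa$ and every finite signed measure $\sigma$,*
$$\kappa^{-1}\lambda\le g_*\lambda\le\kappa\lambda,\qquad \kappa^{-1}\|\sigma\|_a\le\|g_*\sigma\|_{a'}\le\kappa\|\sigma\|_a. \tag{1}$$
*Then $g$ is bi-Lipschitz.*

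*Proof.* See Appendix B. ∎

The spectra here may have arbitrary gaps and arbitrarily slowly decaying tails. This is what allows $h_n$ to be merely measurable.

## 4 Exact isotropy under two mappings

A process on $\mathbb S$ is *isotropic* if its law is preserved by $\mathcal O$. It need not have product densities: its events might lie on random circles, or form rigid clusters.

**Theorem 2.** *Let $f_1,f_2$ be mappings such that $f_1(X)$ and $f_2(X)$ are isotropic, and suppose that $f_1(X)$ almost surely contains no antipodal pair. Then $T=\pm k$ for some $k\in\mathcal O$, or $X$ is mixed binomial.*

*Proof.* See Appendix D. ∎

**Remark 1.** Fix two mappings that carry normalised surface area to $\lambda$ and whose transition map is not of the form $\pm k$. By Theorem 2 and the Mapping Theorem, $X$ is CSR on $\mathbb D$ if and only if $N$ is Poisson distributed and both images are isotropic without antipodal pairs.

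**Remark 2.** The hypothesis on antipodal pairs cannot be dropped. If $Y$ is CSR on $\mathbb S$, then $Y\cup(-Y)$ stays isotropic under every area-preserving bijection that commutes with $x\mapsto-x$.

## 5 Examples

### 5.1 The exceptional processes

Let $\mu$ be a finite diffuse measure on $\mathbb S$, and let $u$ be a bounded symmetric function on $\mathbb S^m$, with $m\ge2$. Define Janossy densities with respect to $\mu^{\otimes n}$ by
$$j_n(x)=e^{-\mu(\mathbb S)}+\varepsilon\,\frac{(-1)^{m-n}}{(m-n)!}\int u(x,y)\,\mu^{\otimes(m-n)}(dy)\quad(n\le m),$$
and $j_n=e^{-\mu(\mathbb S)}$ for $n>m$. These are positive for small $\varepsilon>0$. Apply the binomial theorem in the standard relation $h_n=\sum_{i\ge0}\frac1{i!}\int j_{n+i}\,d\mu^{\otimes i}$ [14, Section 5.4]. It shows that the total probability is one, the intensity measure is $\mu$, and
$$h_m=1+\varepsilon u,\qquad h_n=1\quad(n\ne m).$$
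The number of events has all exponential moments. Three choices of $u$ show that each exception in Theorem 1 occurs.

- **Conformal.** Take $m=4$. Let $u$ be the ratio of the smallest to the largest of the three products $\|x_i-x_j\|\,\|x_{i'}-x_{j'}\|$ given by the pairings of the four points. This is a function of cross-ratios.
- **Projective.** Take $m=d+2$, and let $u$ indicate that the convex hull of the points contains the origin.
- **Signs.** Take $m=2$ and $u=(x_1\cdot x_2)^2$.

### 5.2 Radial projections

Radial projection of $\mathbb D$ from an interior point is bi-Lipschitz. It is therefore admissible whenever $X$ has an intensity function on $\mathbb D$ bounded away from $0$ and $\infty$.

**Corollary 3.** *Let $X$ have such an intensity function, and let $f_1,f_2$ be the radial projections from distinct interior points $c_1,c_2$.*

1. *If $X$ is SOIRWI under both, then $h_2$ is constant.*
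2. *If $X$ is IRWMI under both and $\mathbb Ee^{tN}<\infty$ for some $t>0$, then $X$ is mixed binomial, unless $\mathbb D$ is a prolate spheroid with foci $c_1,c_2$. On every such spheroid the conclusion fails for some $X$.*

*Proof.* Here $T$ is continuous and $\mathbb S$ is connected. So if $T=\pm g$ with $g$ conformal or projective, the sign is constant and $T$ is itself conformal or projective.

Write $c_2-c_1=be$ with $b>0$ and $\|e\|=1$. Write a point of $\mathbb D$ off the axis as $x=c_1+te+rw$, with $r>0$ and $w\perp e$ a unit vector. The angles $\theta_i=\theta(f_i(x),e)$ satisfy $\cot\theta_1=t/r$ and $\cot\theta_2=(t-b)/r$. The map $T$ fixes $\pm e$ and preserves each meridian.

Suppose that $T$ is projective. Its matrix can then be scaled so that $Ae=\alpha e$ and $Aw=w+\ell(w)e$ for $w\perp e$, with $\ell$ linear. This gives $t-b=\alpha t+\ell(rw)$, which places $\mathbb D$ in a hyperplane. Hence $T$ is never projective, and in particular never an isometry. Part 1 follows from Corollary 1.

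By stereographic projection from $-e$, the map $T$ is conformal exactly when $\tan(\theta_1/2)/\tan(\theta_2/2)$ is constant. The half-angle formula in the triangle $c_1c_2x$ gives
$$\frac{\tan(\theta_1/2)}{\tan(\theta_2/2)}=\frac{\|x-c_1\|+\|x-c_2\|-b}{\|x-c_1\|+\|x-c_2\|+b}.$$
This is constant exactly when $\mathbb D$ is a spheroid with foci $c_1,c_2$. Part 2 follows from Corollary 2 and the conformal example, pulled back by $f_1$. ∎

In particular, the cube has no exceptional pair of centres.

### 5.3 Ellipsoid

Let $\mathbb D=\Lambda\mathbb S$ be a non-spherical ellipsoid, with $\Lambda$ diagonal and positive. The two mappings considered in [1] are $x/\|x\|$ and $\Lambda^{-1}x$. Their transition map $y\mapsto\Lambda^{-1}y/\|\Lambda^{-1}y\|$ is projective but not an isometry. So if they are admissible and $X$ is IRWMI under both, then $h_2$ and $h_3$ are constant. For $d=2$, the projective example shows that $h_4$ need not be.

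## 6 Discussion & Conclusion

Under a Poisson null hypothesis, the validity of a test does not depend on the mapping to the sphere. For a process with non-constant pair correlation, the mapping is part of the model: up to isometries and signs, at most one admissible mapping makes the process SOIRWI. When such a mapping exists, the resulting $K$-function is a characteristic of the process alone.

We have not shown that the intensity bounds in Theorem 1 are necessary. They are used to obtain (1). We also leave open the case of intensity reweighted processes with singular moment measures, which lies between Theorems 1 and 2. Since the mapping is identifiable, a natural next problem is to estimate it from data.

## Appendix A. Harmonics and vector fields on the sphere

We use the following standard facts for $l\ge1$, with $C$ depending only on $d$ [15, Chapters 7 and 8]. We have $|p_l|<1$ on $(0,\pi)$ and $p_l(\pi)=(-1)^l$, and
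$$|p_l(\theta)|\le C(l\sin\theta)^{-1/2}, \tag{2}$$
$$C^{-1}\min(1,l\theta)^2\,\mathbb 1[\theta\le\pi/2]\le1-p_l(\theta)\le C\min(1,l\theta)^2. \tag{3}$$
The lower bound in (3) follows from Taylor's formula for small $l\theta$, from (2) for large $l\theta$, and from the Mehler–Heine formula in between.

Let $\Omega_n=\{z\in\mathbb S^n:z_i\ne\pm z_j\text{ for }i\ne j\}$. This open set has full measure, and it is connected because $d\ge2$.

**Lemma 1.** *Let $x\ne\pm y$ and let $w$ be continuous on $\mathcal O$. If $u_j\to0$ weakly in $L^2(\lambda)$ and $(v_j)$ is bounded in $L^2(\lambda)$, then*
$$\int u_j(kx)\,v_j(ky)\,w(k)\,dk\to0.$$

*Proof.* Averaging over the stabiliser of $(x,y)$ replaces $w$ by a continuous function of $(kx,ky)$. Approximate it uniformly by finite sums of products, and absorb the factors into $u_j$ and $v_j$. This reduces the claim to $w=1$. The integral is then $\langle u_j,Rv_j\rangle$, where $R$ acts on $\mathcal H_l$ as multiplication by $p_l(\theta(x,y))$. By (2), $R$ is compact. ∎

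**Lemma 2.** *Let $z\in\Omega_n$ and let $\xi\ne0$ be tangent to $\mathbb S^n$ at $z$. Let $\mathcal N(z,\xi)$ be the space of square integrable tangent vector fields $V$ on $\mathbb S$ with*
$$\sum_{i=1}^n k\xi_i\cdot V(kz_i)=0\quad\text{for almost every }k\in\mathcal O.$$
*Then $\mathcal N(z,\xi)$ is finite dimensional, and its elements have smooth versions.*

*Proof.* Suppose that it contains an orthonormal sequence $V_j$. This sequence tends weakly to $0$. Square the defining relation and integrate over $k$. The diagonal terms sum to $\sum_i\|\xi_i\|^2/d>0$, while the cross terms tend to $0$ by Lemma 1. This is a contradiction.

The space is preserved by $\mathcal O$. Convolution over $\mathcal O$ with a sufficiently concentrated smooth probability density is therefore an invertible operator on it. The image of that operator consists of smooth fields. ∎

Let $\mathfrak o$ be the Lie algebra of fields $x\mapsto Ax$ with $A$ skew-symmetric. The next lemma is classical in substance; for $d=2$ see [16] and the account in [12]. We include a proof.

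**Lemma 3.** *A finite dimensional Lie algebra $\mathfrak g\supseteq\mathfrak o$ of smooth vector fields that is preserved by $\mathcal O$ equals $\mathfrak o$, $\mathfrak o\oplus\nabla\mathcal H_1$ or $\mathfrak o\oplus\nabla\mathcal H_2$.*

The last two are the Lie algebras of the conformal and projective groups.

*Proof.* Let $\mathfrak g_0$ be the subalgebra of divergence-free fields. The functions $\mathrm{vol}(V_1,\dots,V_d)$, with $V_i\in\mathfrak g_0$, span a finite dimensional space. It contains a non-constant function, as we see by choosing fields in $\mathfrak o$ that are independent at one point, with $V_1$ vanishing at another. The flows of $\mathfrak g_0$ preserve this space and its $L^2$ inner product. They therefore preserve the tensor $\sum_i d\phi_i\otimes d\phi_i$, where $(\phi_i)$ is an orthonormal basis. This tensor is non-zero and rotation invariant, so it is a positive multiple of the round metric. Hence $\mathfrak g_0=\mathfrak o$.

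The space $\operatorname{div}\mathfrak g$ is a finite sum of spaces $\mathcal H_l$ with $l\ge1$. For each of them choose an $\mathcal O$-equivariant linear map $\phi\mapsto V_\phi\in\mathfrak g$ with $\operatorname{div}V_\phi=\Delta\phi$. If $\phi$ is zonal, then $V_\phi-\nabla\phi$ is preserved by the stabiliser of the pole. So it points along meridians, with a component that depends only on latitude. Being divergence-free, it vanishes. Zonal functions span $\mathcal H_l$, so $\mathfrak g$ is the sum of $\mathfrak o$ and finitely many spaces $\nabla\mathcal H_l$.

Complexify, and put $\zeta=(x_1+ix_2)/\sqrt2$, so that $\zeta^l$ is a harmonic of degree $l$. Direct calculation gives
$$\nabla\zeta\cdot\nabla\zeta=-\zeta^2,\qquad\nabla\zeta\cdot\nabla\bar\zeta=1-|\zeta|^2,\qquad[\nabla\zeta,\nabla\bar\zeta]=\zeta\nabla\bar\zeta-\bar\zeta\nabla\zeta=:R,$$
and $R$ is a multiple of the rotation field in the $(x_1,x_2)$-plane. It follows that
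$$[\nabla\zeta^l,\nabla\bar\zeta^l]=l^2|\zeta|^{2l-4}\{(l-1)-(l-2)|\zeta|^2\}R.$$
For $l\ge3$ this field is divergence-free but is not in the complexification of $\mathfrak o$. So only $l=1,2$ can occur. They cannot both occur, since $\operatorname{div}[\nabla\zeta,\nabla\zeta^2]$ is a non-zero multiple of $\zeta^3$. ∎

## Appendix B. Proof of Proposition 1

In Steps 2 to 4, constants $C$ depend only on $d$ and $\kappa$. The hypotheses are unchanged on exchanging $(g,a,a')$ with $(g^{-1},a',a)$.

**Step 1: it suffices to show that one of $g$, $g^{-1}$ is Lipschitz.** Suppose that $g$ is $L$-Lipschitz and $B$ is a cap of small radius $r$. The $r$-neighbourhood of $g^{-1}(B)$ is mapped into a cap of radius $(1+L)r$, so by (1) it has measure $O(r^d)$. Since $g^{-1}(B)$ is connected, this neighbourhood contains at least $\operatorname{diam}(g^{-1}B)/(2r)$ disjoint open caps of radius $r$. Hence $\operatorname{diam}(g^{-1}B)=O(r)$, and $g^{-1}$ is Lipschitz.

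**Step 2: a dichotomy for the spectrum.** With sums over $l\ge1$, put $\bar a_l=a_l+a_l'$ and
$$\omega_a(r)=\sum a_l\min(1,lr)^2,\qquad\beta(r)=\sum\bar a_l\min\{(lr)^2,(lr)^{-1/2}\}.$$
Note that $0<\beta(s)\le(s/r)^2\beta(r)$ for $s\ge r$. By (3) we can fix $c_0\in(0,1]$ such that $p_l(\theta)\ge1/2$ whenever $l\theta\le2c_0$.

Let $\eta\in(0,1/2)$ be a constant, depending only on $d$ and $\kappa$, to be chosen in Step 4. Consider the condition that, for some fixed $\delta\in(0,c_0)$,
$$\beta(r)\le\eta\sum_{\delta\le lr\le c_0}\bar a_l\quad\text{along a sequence }r\to0. \tag{4}$$
If this fails, then for each $\delta$ the reverse inequality holds for all small $r$. Integrating it against $dr/r$ from $0$ gives
$$\eta\log(c_0/\delta)\sum_{l\ge1/r}\bar a_l\le\tfrac52\,\omega_{\bar a}(r)$$
for all small $r$. As $\delta$ is arbitrary,
$$\sum_{l\ge1/r}\bar a_l=o(\omega_{\bar a}(r))\quad\text{as }r\to0. \tag{5}$$
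So either (4) or (5) holds.

**Step 3: the case (5).** For fixed $\delta\in(0,1)$ and small $r$,
$$\omega_{\bar a}(\delta r)\le\delta^2\omega_{\bar a}(r)+\sum_{l\ge1/r}\bar a_l\le2\delta^2\omega_{\bar a}(r).$$
By symmetry we may assume that $\omega_{a'}(r)\ge\omega_{\bar a}(r)/2$ along a sequence $r\to0$. Let $\theta(x,y)\le\delta r$. For small $r$, uniform continuity gives $\theta(gx,gy)\le\pi/2$. Apply (1) and (3) to the difference of the point masses at $x$ and $y$:
$$\omega_{a'}(\theta(gx,gy))\le C\omega_a(\delta r)\le C\delta^2\omega_{a'}(r).$$
Choose $\delta$ with $C\delta^2<1$. Since $\omega_{a'}$ is non-decreasing, $\theta(gx,gy)<r$. Subdividing geodesics and letting $r\to0$ shows that $g$ is Lipschitz.

**Step 4: the case (4).** Point masses may now be dominated by much higher frequencies, so we use spread-out measures. If $m$ is a probability measure with $m\le Cr^{-d}\lambda$ and $r\le1$, then
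$$e_l(m)\le C(lr)^{-1/2}. \tag{6}$$
This follows from (2), because splitting the integral at $\sin\theta=r$ gives $\int(\sin\theta(x,y))^{-1/2}m(dy)\le Cr^{-1/2}$. The bound does not depend on the shape of the support of $m$.

By symmetry we may assume that, along a sequence $r\to0$,
$$\beta(r)\le2\eta W,\qquad W=\sum_{\delta\le lr\le c_0}a_l.$$
Let $U_1,U_2$ be Borel subsets of one cap of radius $r$, each with at least half the measure of a cap of radius $r/2$. We claim that for small $r$ in the sequence,
$$\theta(gx_1,gx_2)\le Lr\quad\text{for some }x_1\in U_1,\ x_2\in U_2, \tag{7}$$
where $L$ depends only on $d$, $\kappa$ and $\delta$.

Let $m_i$ be the uniform probability measure on $U_i$, and let $\nu_i=g_*m_i$. By (3) and convexity, $e_l(m_1-m_2)\le C(lr)^2$. Together with (6) and (1), this gives
$$\|\nu_1-\nu_2\|_{a'}^2\le C\beta(r)\le C\eta W. \tag{8}$$

Put $s=Rr/\delta$, where $R\ge1$ is a constant. Let $\tilde\nu_i$ be obtained from $\nu_i$ by spreading each point uniformly over the cap of radius $s$ about it. Then $\tilde m_i=g^{-1}_*\tilde\nu_i\le Cs^{-d}\lambda$. By (6) we can fix $R=R(d,\kappa)$ so that $e_l(\tilde m_i)\le1/8$ whenever $lr\ge\delta$. On the other hand, $e_l(m_i)\ge1/2$ whenever $lr\le c_0$. Hence $e_l(m_i-\tilde m_i)\ge1/8$ for $\delta\le lr\le c_0$, and (1) gives
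$$\|\nu_i-\tilde\nu_i\|_{a'}^2\ge W/C.$$

Spreading acts on $\mathcal H_l$ as multiplication by the mean of $p_l$ over the cap. So by (3), $e_l(\nu_i-\tilde\nu_i)\le C\min(1,ls)^4e_l(\nu_i)$. With $b_l=a_l'\min(1,ls)^4$ we obtain $\|\nu_i\|_b^2\ge W/C$. Since $b_l\le a_l'$, (8) also bounds $\|\nu_1-\nu_2\|_b^2$. None of these constants depends on $\delta$ or $\eta$. So for $\eta=\eta(d,\kappa)$ small enough, polarisation gives
$$\iint\sum_l b_l\,p_l(\theta(y_1,y_2))\,\nu_1(dy_1)\,\nu_2(dy_2)\ge W/C.$$
By (2),
$$\Big|\sum_l b_lp_l(\theta)\Big|\le C\Big(\frac{s}{\sin\theta}\Big)^{1/2}\beta(s)\le C\Big(\frac{s}{\sin\theta}\Big)^{1/2}\Big(\frac sr\Big)^2W.$$
Hence some $y_i\in g(U_i)$ satisfy $\sin\theta(y_1,y_2)\le C(R/\delta)^5r$. For small $r$, uniform continuity gives $\theta(y_1,y_2)\le\pi/2$. This proves (7).

Finally fix $x,y\in\mathbb S$ and let $\phi=\theta(g(\cdot),gx)$. Place caps $B_0,\dots,B_J$ of radius $r/2$ along a geodesic from $x$ to $y$, with consecutive centres at most $r/2$ apart and $J\le1+2\theta(x,y)/r$. Let $M_i$ be a median of $\phi$ on $B_i$. Applying (7) to $B_i\cap\{\phi\le M_i\}$ and $B_{i+1}\cap\{\phi\ge M_{i+1}\}$ gives $M_{i+1}-M_i\le Lr$. Sum over $i$ and let $r\to0$. By continuity, $\theta(gx,gy)\le2L\,\theta(x,y)$. ∎

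## Appendix C. Proof of Theorem 1

The map $T$ carries the intensity measure of $f_1(X)$ to that of $f_2(X)$. By admissibility, $T_*\lambda$ therefore has a density bounded away from $0$ and $\infty$. Theorem 1 follows from the next proposition, applied to $h=\arctan h_n^{f_1}$ and $h'=\arctan h_n^{f_2}$.

**Proposition 2.** *Let $T$ be a Borel bijection of $\mathbb S$ with $\kappa^{-1}\lambda\le T_*\lambda\le\kappa\lambda$. Let $h,h'$ be bounded, symmetric, invariant functions on $\mathbb S^n$, with $h=h'\circ T$ almost everywhere and $h$ not almost everywhere constant. Then $T=\pm g$ with $g$ conformal or projective, $h=h'$ almost everywhere, and conclusions 1 to 3 of Theorem 1 hold with $h$ in place of $h_n^{f_1}$.*

*Proof.* **Step 1: continuity.** By averaging over $\mathcal O$, take versions of $h,h'$ that are invariant at every point. The maps $\Phi(x)=h(x,\cdot)$ and $\Phi'(x)=h'(x,\cdot)$ into $L^2(\mathbb S^{n-1})$ are equivariant, and hence continuous. By Schoenberg's theorem [17], a continuous invariant positive definite kernel is a non-negative summable combination of the $p_l$. Thus
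$$\langle\Phi(x),\Phi(y)\rangle=\sum_l a_lp_l(\theta(x,y)),\qquad\Big\|\int\Phi\,d\sigma\Big\|=\|\sigma\|_a,$$
and similarly for $\Phi'$ with a sequence $a'$.

As $h$ is symmetric and non-constant, $\Phi$ is non-constant, so $a_l>0$ for some $l\ge1$. Since $p_l<1$ on $(0,\pi)$, the equality $\Phi(x)=\Phi(y)$ forces $y=\pm x$. So either $\Phi$ embeds $\mathbb S$, or $h$ is even in each variable and $\Phi$ embeds the projective space $\mathbb S/\pm$. The same alternatives hold for $\Phi'$.

Composition with $T$ is a bounded invertible operator $U$ on $L^2(\mathbb S^{n-1})$, and $\Phi(x)=U\Phi'(Tx)$ for almost every $x$. These points $x$ are dense, and so are their images. By compactness, $\Phi(\mathbb S)=U\Phi'(\mathbb S)$. The spaces $\mathbb S$ and $\mathbb S/\pm$ are not homeomorphic, so $\Phi$ and $\Phi'$ fall under the same alternative. We obtain a homeomorphism $g$ of $\mathbb S$ with
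$$\Phi(x)=U\Phi'(gx)\quad\text{for every }x.$$

In the first alternative, $g=T$ almost everywhere. In the second, $g$ is a lift of a homeomorphism of $\mathbb S/\pm$, so it commutes with $x\mapsto-x$ and $T=\pm g$. Then $g_*\lambda$ is even and has the same projection to $\mathbb S/\pm$ as $T_*\lambda$. In both cases $\kappa^{-1}\lambda\le g_*\lambda\le\kappa\lambda$ and $h=h'\circ g$ almost everywhere.

Since $\int\Phi\,d\sigma=U\int\Phi'\,d(g_*\sigma)$, condition (1) holds with a larger $\kappa$. By Proposition 1, $g$ is bi-Lipschitz.

**Step 2: velocities of symmetries.** Call $(\psi_t)_{|t|\le1}$ a *symmetry* if $\psi_0$ is the identity, $(t,x)\mapsto\psi_t(x)$ is Lipschitz, and each $\psi_t$ is a bi-Lipschitz homeomorphism with $h\circ\psi_t=h$ almost everywhere. Call $x$ *regular* if $(t,y)\mapsto\psi_t(y)$ is differentiable at $(0,x)$, and write $V(x)$ for the derivative in $t$ there. For $z\in\Omega_n$, let $E_z$ be the span of the vectors $(V(z_1),\dots,V(z_n))$, over all symmetries for which every $z_i$ is regular.

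Suppose that $E_z$ is the whole tangent space at $z$. Choose $nd$ symmetries whose vectors form a basis, and set
$$\Psi(t,y)=\psi^{(nd)}_{t_{nd}}\circ\dots\circ\psi^{(1)}_{t_1}(y),\qquad y\in\mathbb S^n.$$
By the chain rule, $\Psi(\cdot,z)$ has an invertible derivative at $0$. Take a chart centred at $z$ in which this derivative is the identity. For some small $\tau$ and all $y$ near $z$, we then have $\|\Psi(t,y)-t\|\le\tau/2$ whenever $\|t\|\le\tau$. By Brouwer's fixed point theorem, the image of $\Psi(\cdot,y)$ contains the ball of radius $\tau/2$.

By Fubini's theorem we can choose such a $y$ with $h(\Psi(t,y))=h(y)$ for almost every $t$. The Lipschitz map $\Psi(\cdot,y)$ sends null sets to null sets. So $h$ is almost everywhere constant near $z$.

Since $\Omega_n$ is connected and $h$ is non-constant, this cannot happen at every $z$. Hence there are $z\in\Omega_n$ and a tangent vector $\xi\ne0$ orthogonal to $E_z$. The conjugate of a symmetry by $k\in\mathcal O$ is a symmetry, with velocity $k^{-1}V(k\,\cdot)$. Therefore
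$$V\in\mathcal N(z,\xi)\quad\text{for every symmetry for which almost every point is regular.} \tag{9}$$

**Step 3: identification of $g$.** Let $\mathfrak g$ consist of the smooth fields whose flows preserve $h$, equivalently those with $\sum_iV(z_i)\cdot\nabla_ih=0$ as a distribution. This is a Lie algebra containing $\mathfrak o$ and preserved by $\mathcal O$. It is finite dimensional by (9) and Lemma 2. By Lemma 3, the group $G$ generated by its flows is $SO(d+1)$, the connected conformal group $SO_0(d+1,1)$, or $SL(d+1,\mathbb R)$ acting projectively.

For $A$ skew-symmetric, $\psi_t=g^{-1}e^{tA}g$ is a symmetry. Every point where $g$ is differentiable is regular, with velocity $Dg(x)^{-1}Ag(x)$. By Rademacher's theorem, (9) and Lemma 2, this velocity agrees almost everywhere with a smooth field $V_A$, which depends linearly on $A$. By the group property and Fubini's theorem, for almost every $x$ the Lipschitz curve $t\mapsto\psi_t(x)$ has derivative $V_A(\psi_tx)$ for almost every $t$. So $\psi_t$ is the flow of $V_A$, first for almost every $x$ and then for all $x$ by continuity. In particular $V_A\in\mathfrak g$.

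Thus $k\mapsto g^{-1}kg$ is a continuous injective homomorphism from $SO(d+1)$ to $G$. Every compact subgroup of $G$ is conjugate in $G$ to a subgroup of $SO(d+1)$. So for some $\gamma\in G$, the homeomorphism $u=\gamma g^{-1}$ conjugates $SO(d+1)$ into itself, and hence onto itself by dimension and connectedness.

It follows that $u$ preserves $\lambda$. It also carries the orbits of the stabiliser of $x$ to those of the stabiliser of $u(x)$. So it carries each cap about $x$ to a cap about $u(x)$ of equal measure, and is therefore an isometry.

We conclude that $g=u^{-1}\gamma$ is conformal or projective, and that $h'=h\circ g^{-1}=h$. If $g$ is not an isometry, then $G\ne SO(d+1)$. In that case $h$ is preserved by the group generated by $G$ and $\mathcal O$, which is the whole conformal or projective group. For $n\le3$ these groups are transitive on distinct and on linearly independent $n$-tuples respectively, which would make $h$ constant. This proves conclusions 2 and 3, and conclusion 1 was shown in Step 1. ∎

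## Appendix D. Proof of Theorem 2

The argument expands an invariance identity to second order. A small symmetry either has a non-zero limiting velocity field, or moves distinct events as if independently. This dichotomy is suggested by the theory of isotropic stochastic flows [18], although no result from that theory is used.

Say that a Markov kernel on $\mathbb S$ *preserves* a law $\nu$ on $\mathbb S^n$ if applying it independently to each coordinate leaves $\nu$ unchanged.

**Lemma 4.** *Let $\nu$ be an $\mathcal O$-invariant probability measure concentrated on $\Omega_n$ and preserved by kernels $P_j$. Let $x$ have law $\lambda$ and, given $x$, let $y_j$ have law $P_j(x,\cdot)$. Suppose that $\delta_j^2=\mathbb E\|y_j-x\|^2$ is positive and tends to $0$, and that*
$$\mathbb E\|ky_j-x\|^2\ge\delta_j^2\quad\text{for all }k\in\mathcal O. \tag{10}$$
*Then $\nu$ is even in each variable. If also $\theta(x,y_j)\le\pi/2$ almost surely for every $j$, then $\nu=\lambda^{\otimes n}$.*

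*Proof.* The marginals of $\nu$ equal $\lambda$, so each $P_j$ preserves $\lambda$. Along a subsequence, $\mathbb E[y_j-x\mid x]/\delta_j$ converges weakly in $L^2$ to a field $V$. It is tangent, because $x\cdot(y_j-x)=-\|y_j-x\|^2/2$. Differentiating (10) at the identity shows that $V$ is orthogonal to $\mathfrak o$.

For smooth $\phi$ put $D_j\phi=(P_j\phi-\phi)/\delta_j$. Then $D_j\phi$ is bounded in $L^2$, and $\delta_jD_j\phi$ is uniformly bounded. Taylor's formula, whose remainder has $L^1$ norm $O(\delta_j)$, gives $D_j\phi\to V\cdot\nabla\phi$ weakly. Since $\int D_j\phi\,d\lambda=0$, the field $V$ is divergence-free.

For smooth $\phi_1,\dots,\phi_n$, preservation of $\nu$ gives
$$\sum_{\emptyset\ne I\subseteq\{1,\dots,n\}}\delta_j^{|I|}\int\prod_{i\in I}D_j\phi_i(z_i)\prod_{i\notin I}\phi_i(z_i)\,\nu(dz)=0. \tag{11}$$
By the Cauchy–Schwarz inequality, the terms with $|I|\ge2$ are $O(\delta_j^2)$.

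*The case $V\ne0$.* Divide (11) by $\delta_j$ and let $j\to\infty$. Since products span a $C^1$-dense subspace,
$$\int\sum_iV(z_i)\cdot\nabla_i\Phi\,d\nu=0\quad\text{for all smooth }\Phi\text{ on }\mathbb S^n. \tag{12}$$
The divergence-free $L^2$ fields satisfying (12) form a closed space, preserved by $\mathcal O$, that strictly contains $\mathfrak o$. Its smooth elements are dense in it, by convolution over $\mathcal O$, and they form a Lie algebra.

By Lemma 3 this algebra is infinite dimensional. By Lemma 2 it is contained in no $\mathcal N(z,\xi)$, so its fields, acting coordinatewise, span the tangent space at every $z\in\Omega_n$. As they are divergence-free, (12) says that the derivative of the distribution $\nu$ along each of them vanishes. So $\nu$ is constant on the connected set $\Omega_n$, that is, $\nu=\lambda^{\otimes n}$.

*The case $V=0$.* We claim that each term of (11) with $|I|\ge2$ is $o(\delta_j^2)$. Write each integral as $\iint(\cdots)(kz)\,dk\,\nu(dz)$. For $|I|=2$ the claim follows from Lemma 1 and dominated convergence.

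If $I\supseteq\{1,2,3\}$, say, put $u_{j,i}=\delta_j(D_j\phi_i)^2$. These functions are bounded in $L^2$ and tend to $0$ in $L^1$, so they tend weakly to $0$. By the Cauchy–Schwarz inequality, the term divided by $\delta_j^2$ is at most a constant times
$$\Big(\int u_{j,2}(z_2)\,u_{j,3}(z_3)\,\nu(dz)\Big)^{1/2}.$$
This tends to $0$, again by Lemma 1 and dominated convergence.

The identity (11) and the claim also hold for the conjugate of $P_j$ by each $k\in\mathcal O$, and the $O(\delta_j^2)$ bounds are uniform in $k$. Take $\phi_i\in\mathcal H_{l_i}$ and average (11) over these conjugates. By Schur's lemma and the addition formula, the averaged kernel acts on $\mathcal H_l$ as multiplication by $\mathbb E\,p_l(\theta(x,y_j))$. Hence
$$\Big(\sum_{i=1}^n\frac{\mathbb E[1-p_{l_i}(\theta(x,y_j))]}{\delta_j^2}\Big)\int\prod_{i=1}^n\phi_i(z_i)\,\nu(dz)\to0.$$

Every summand is non-negative. For odd $l$, the ratio $(1-p_l(\theta))/\theta^2$ is bounded below by a positive constant on $(0,\pi]$. So the integral vanishes whenever some $l_i$ is odd, and $\nu$ is even in each variable. On $(0,\pi/2]$ such a bound holds for every $l\ge1$. Under the extra hypothesis, the integral therefore vanishes unless all $l_i=0$, and $\nu=\lambda^{\otimes n}$. ∎

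*Proof of Theorem 2.* Suppose that $T$ is not of the form $\pm k$. Fix $n\ge1$ with $P(N=n)>0$, and let $\nu$ be the conditional law of the events of $f_1(X)$, listed in random order. It is concentrated on $\Omega_n$. Both $\nu$ and $T_*\nu$ are $\mathcal O$-invariant. Their marginals show that $T$ preserves $\lambda$, and $\nu$ is preserved by every map $T^{-1}kT$. We must prove that $\nu=\lambda^{\otimes n}$.

Suppose that $T^{-1}kT$ had the form $\pm k'$, with $k'\in\mathcal O$, for all $k$ near the identity. By taking products, the same would hold for all $k\in SO(d+1)$. The function $(T^{-1}y_1\cdot T^{-1}y_2)^2$ would then depend only on $\theta(y_1,y_2)$, almost everywhere. Proposition 2 with $h=(x_1\cdot x_2)^2$ would make $T$ an isometry up to signs, contrary to assumption.

So there are rotations $q_j$ tending to the identity such that no $g_j=T^{-1}q_jT$ has the form $\pm k'$. Moreover
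$$\|g_j-\mathrm{id}\|_{L^2}=\|T^{-1}\circ q_j-T^{-1}\|_{L^2}\to0.$$

First choose $k_j\in\mathcal O$ to minimise $\|kg_j-\mathrm{id}\|_{L^2}$. Lemma 4, with $y_j=k_jg_j(x)$, shows that $\nu$ is even in each variable.

Next choose $k_j$ instead to minimise
$$\Delta_j(k)=\int\min_\pm\|\pm kg_j(x)-x\|^2\,\lambda(dx).$$
The minimum is positive and tends to $0$. Given $x$, draw a fair sign $\epsilon$. Let $y_j$ be whichever of $\pm k_jg_j(\epsilon x)$ is nearer to $x$, with ties broken by a fair coin.

This kernel preserves $\nu$. Indeed, independent sign changes and the map $k_jg_j$ both preserve $\nu$, so the output law has the same projection to $(\mathbb S/\pm)^n$ as $\nu$. The output law is also even in each variable, because $\nu$ is and the kernel commutes with $x\mapsto-x$.

Finally, for every $k\in\mathcal O$,
$$\mathbb E\|ky_j-x\|^2\ge\Delta_j(kk_j)\ge\Delta_j(k_j)=\mathbb E\|y_j-x\|^2,$$
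and $\theta(x,y_j)\le\pi/2$. Lemma 4 gives $\nu=\lambda^{\otimes n}$. ∎
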